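# The Oracle Complexity of Reaching the Final Branch in Capped-$\ell_1$ Penalized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained minimization of a convex loss $f(Ax)$, with $f$ Lipschitz, plus a capped-$\ell_1$ penalty of weight $\lambda$ and cap $\nu$. The restarted accelerated proximal ADMM of Tao, Wu and Bian converges at the rate $O(1/k)$ on its final convex branch. We determine how fast any deterministic method can reach such a branch. Let $G=L_f\|A\|$ and fix the ratio $\nu G/\lambda\in(0,1)$. Suppose that the initial level set has radius at most $D$, that at most $s$ nonzero initial coordinates lie within $D$ of zero, and that $N=GD/\lambda\ge s^3$, where $s\ge2$. The task is to reach the branch of a lifted stationary point that is no worse than the initial point, with objective gap at most $\varepsilon\le\lambda$. In unrestricted dimension, the worst-case number of proximal evaluations of $f$ needed is $s^2GD/\lambda+GD/\varepsilon$, up to a factor $O(\log^8N)$. The upper bound is attained by backward elimination with every subproblem solved from scratch. The lower bound holds when $A$ is known and the proximal parameter is arbitrary.

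**Keywords:** capped-$\ell_1$ penalty · lower complexity bound · proximal oracle · support identification

**Mathematics Subject Classification:** 90C26 · 90C60 · 68Q25

## 1 Introduction

This paper concerns the problem
$$\min_{x\in X}\;F(x):=f(Ax)+\lambda\Phi(x),\qquad \Phi(x):=\sum_{i=1}^n\min\{|x_i|/\nu,\,1\},\tag{1.1}$$
where $X$ is a box, $A\in\mathbb R^{m\times n}$, and $f$ is convex and $L_f$-Lipschitz. For a small cap $\nu$, problem (1.1) is an exact relaxation of the cardinality penalized problem, and its lifted stationary points are the $\nu$-strong local minimizers of that problem [1].

The function $F$ is the minimum of finitely many convex functions, called branches. Tao, Wu and Bian [2] proposed a restarted accelerated proximal ADMM, RA-pADMM, which works on one branch at a time. They proved that it restarts finitely often and converges to a lifted stationary point, with objective gap $O(1/k)$ or $o(1/k)$. Here $k$ is counted from the last restart, and the time of that restart cannot be bounded in terms of the problem parameters (Remark 2.1). We ask what the best method achieves when all iterations are counted.

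Put $G=L_f\|A\|$. On a convex problem of radius $D$, accuracy $\varepsilon$ costs $\Theta(GD/\varepsilon)$ iterations. The upper bound is in [3], and lower bounds in closely related models are due to Woodworth and Srebro [4] and Ouyang and Xu [5]. Identification times have been bounded for particular algorithms on convex problems, in terms of a margin of the individual instance [6–8]. Global minimization with concave sparsity penalties is strongly NP-hard [9]. We know of no earlier lower bound, beyond the convex one, for reaching the branch of a lifted stationary point under the assumptions of [2].

If $s$ coordinates can be deleted, the support can shrink at most $s$ times, so one might expect about $s$ convex subproblems to suffice. We show that the cost is that of about $s^2$ subproblems. The difficulty is that the subproblems share one convex loss. A method may reuse information, delete groups of coordinates, or probe many subproblems in one proximal call, and the hard instance must defeat all three.

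Write $N=GD/\lambda$ and $\kappa=\nu G/\lambda<1$. The quantities $D$ and $s$ and the task are defined in Section 2. Our contributions are as follows.

- Backward elimination completes the task with $O\big(s^2N/(1-\kappa)+GD/\varepsilon\big)$ oracle calls. It needs no nondegeneracy condition. This part is elementary.
- If $N\ge s^3$ and $\varepsilon\le\lambda$, every deterministic method needs $\Omega\big(\kappa^8s^2N/\log^8N+GD/\varepsilon\big)$ calls in sufficiently high dimension. For fixed $\kappa$ in this range, no deterministic acceleration, restart, warm-start or screening rule improves the worst case by more than a polylogarithmic factor.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [10]. It hides a chain of directions from a proximal oracle, an idea used in [4]. It also hides blocks of indices that meet all earlier queries sparsely, an idea familiar from lower bounds for parallel search [11].

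Section 2 defines the model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes.

## 2 Branches and the oracle model

We write $\|\cdot\|$ for the Euclidean and operator norms, $[s]=\{1,\dots,s\}$, and $u(Y)=\sum_{i\in Y}u_i$. The vector $\mathbf 1_Y$ is the indicator vector of $Y$. We abbreviate $Z\cup\{i\}$ and $S\setminus\{i\}$ to $Z+i$ and $S-i$. Let $X=\prod_iX_i$, and let $\omega$ be the least modulus of a nonzero endpoint of the closed intervals $X_i$.

As in [1, 2], let $\theta_1(t)=0$, $\theta_2(t)=t/\nu-1$ and $\theta_3(t)=-t/\nu-1$. For $d\in\{1,2,3\}^n$ put
$$\Phi^d(x)=\sum_i\big(|x_i|/\nu-\theta_{d_i}(x_i)\big),\qquad F_d=f\circ A+\lambda\Phi^d .$$
The branch $d^x$ of $x$ has $d_i^x=1,2,3$ when $|x_i|<\nu$, $x_i\ge\nu$, $x_i\le-\nu$, respectively. Let
$$\mathcal G_\nu=\{x\in X: x_i=0\text{ or }|x_i|\ge\nu\text{ for all }i\}.$$

**Definition 2.1** ([1]). A point $x^*\in X$ is *lifted stationary* if it minimizes $F_d$ over $X$ for some $d$ with $\Phi^d(x^*)=\Phi(x^*)$.

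**Assumption 2.1.** The function $f$ is convex and $L_f$-Lipschitz, $\nu<\omega$, and $\kappa=\nu G/\lambda<1$.

**Assumption 2.2.** The initial point $x^0$ lies in $\mathcal G_\nu$. Every $x\in X$ with $F(x)\le F(x^0)$ satisfies $\|x-x^0\|\le D$. The set $I=\{i:0<|x^0_i|\le D\}$ has at most $s$ elements.

Assumption 2.1 is taken from [2]. Assumption 2.2 fixes the scale of the problem; only the coordinates in $I$ can be deleted without leaving the level set. Let $\mathcal P(s,N,\kappa)$ be the class of instances, in all dimensions, that satisfy both assumptions with $N=GD/\lambda\ge1$.

**Lemma 2.1.** *A point $x^*$ with support $S$ is lifted stationary if and only if it lies in $\mathcal G_\nu$ and minimizes $f\circ A$ over $\{x\in X:\operatorname{supp}x\subseteq S\}$.*

*Proof.* Let $x^*$ and $d$ be as in Definition 2.1. If $d_i=1$, then $|x_i^*|\le\nu<\omega$, so $0\in X_i$. Setting $x_i^*$ to zero changes $F_d$ by at most $(G-\lambda/\nu)|x_i^*|$, so $x_i^*=0$. If $d_i\ne1$, then $|x_i^*|\ge\nu$ and the $i$th term of $\Phi^d$ is locally constant. Thus $x^*$ is a local, and hence global, minimizer of $f\circ A$ on the stated set.

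Conversely, take $d=d^{x^*}$. For $x\in X$, let $x_S$ be $x$ with the entries outside $S$ set to zero. Then
$$F_d(x)\ge f(Ax)+\lambda|S|+\tfrac\lambda\nu\|x-x_S\|_1\ge f(Ax_S)+\lambda|S|\ge F_d(x^*).\qquad\square$$

**Definition 2.2.** A *target* is a lifted stationary point $x^*$ with $F(x^*)\le F(x^0)$. A point $x\in X$ is an *$\varepsilon$-solution* if $d^x=d^{x^*}$ and $F(x)-F(x^*)\le\varepsilon$ for some target $x^*$.

Some descent requirement is needed, because the origin is lifted stationary whenever it is feasible. By [2, Section 3.2], Phase II of RA-pADMM started at $x^0$ converges to a target, and its proximal outputs eventually lie on a branch that this target minimizes.

A method knows all the data except $f$, including $A$, $L_f$ and $D$. In one *call* it submits $y\in\mathbb R^m$ and $\theta\ge0$. It receives $p=\operatorname{prox}_{\theta f}(y)$, the value $f(p)$, and a vector $\xi\in\partial f(p)$ with $y=p+\theta\xi$. For $\theta=0$ this is a value and an arbitrary subgradient. All other computation is free. An iteration of RA-pADMM uses at most two calls.

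**Remark 2.1.** RA-pADMM with fixed parameters has no finite worst-case bound. Take $A=1$, $X=\mathbb R$, $x^0=2\nu$, initial multiplier zero, and $f(y)=\max\{\mu|y|,|y|-3\nu\}$ with small $\mu>0$. Then $s=1$, $D=4\nu$, and the only target is $0$. For $\mu=0$ the initial pair is a fixed point of the iteration. By continuity, any prescribed number of outputs exceed $\nu$ once $\mu$ is small enough.

## 3 Backward elimination

For $S\subseteq[n]$ define
$$C_S=\{x\in X:\operatorname{supp}x\subseteq S,\ \|x-x^0\|\le2D\},\qquad v(S)=\min_{x\in C_S}f(Ax),$$
with $v(S)=\infty$ if $C_S$ is empty.

We use the primal–dual method of [3] with steps satisfying $\tau\sigma\|A\|^2<1$. By [3, Theorem 1], its averaged iterates have restricted gap at most $(R_1^2/(2\tau)+R_2^2/(2\sigma))/k$ on sets within distances $R_1,R_2$ of the initial pair. Start from the projection of $x^0$ onto $C_S$ and the zero multiplier. Take $R_1=2D$, $R_2=L_f$, $\tau=D/G$ and $\sigma=L_f/(4D\|A\|)$. This gives a routine $\operatorname{Solve}(S,\varepsilon)$ that returns $x\in C_S$ with $f(Ax)\le v(S)+\varepsilon$, together with $f(Ax)$, in $\lceil4GD/\varepsilon\rceil+1$ calls.

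The following is the classical backward elimination of subset selection (see, e.g., [12]) with inexact refits.

**Algorithm 1.** Put $\delta=(1-\kappa)\lambda$, $S=\operatorname{supp}x^0$ and $x=x^0$.

1. For each $i\in S\cap I$ with $C_{S-i}\ne\varnothing$, compute $x'=\operatorname{Solve}(S-i,\delta/2)$. As soon as $f(Ax')\le f(Ax)+\lambda$, replace $(S,x)$ by $(S-i,x')$ and begin Step 1 again.
2. If no index is accepted, output $\operatorname{Solve}(S,\min\{\varepsilon,\delta/2\})$.

**Theorem 3.1.** *For $s\ge1$, Algorithm 1 finds an $\varepsilon$-solution of every instance in $\mathcal P(s,N,\kappa)$ with $O\big(s^2N/(1-\kappa)+GD/\varepsilon\big)$ calls.*

*Proof.* Step 1 uses Solve at most $s(s+1)/2$ times in total, which gives the count. The inequality $f(Ax)+\lambda|S|\le F(x^0)$ holds throughout. At termination,
$$v(S-i)>f(Ax)+\lambda-\delta/2\ge v(S)+\nu G+\delta/2\qquad(i\in S\cap I).\tag{3.1}$$

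Let $E=\{x'\in C_S:f(Ax')\le v(S)+\delta/2\}$. Suppose that $x'\in E$ and $|x_i'|\le\nu$ for some $i\in S$. Setting this entry to zero gives $x''\in X$ with $f(Ax'')\le v(S)+\nu G+\delta/2$. Hence $F(x'')\le v(S)+\lambda|S|\le F(x^0)$. Assumption 2.2 gives $i\in I$ and $x''\in C_{S-i}$, contradicting (3.1).

Since $E$ is convex, its points therefore lie in $\mathcal G_\nu$, have support $S$, and share one branch. A point $x^*$ attaining $v(S)$ has $F(x^*)\le F(x^0)$, so the ball constraint is inactive there. By Lemma 2.1 it is a target. The output lies in $E$ and is an $\varepsilon$-solution. $\square$

## 4 The lower bound

After rescaling, we may assume that $\lambda=L_f=\|A\|=1$. Then $\nu=\kappa$ and $D=N$.

### 4.1 Hidden directions

Each function $\phi$ below is a maximum of finitely many convex 1-Lipschitz *pieces*, restricted to a compact convex domain. Its envelope
$$\mathcal E\phi(y)=\min_{y'}\{\phi(y')+\|y-y'\|\}$$
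is convex and 1-Lipschitz. It equals $\phi$ on the domain and majorizes every piece everywhere.

**Lemma 4.1.** *Let $\hat p$ attain the minimum defining $\mathcal E\phi(p)$. Suppose that $\phi'(\hat p)=\phi(\hat p)$ and $\phi'\ge\phi$ near $\hat p$. Then $\mathcal E\phi'(p)=\mathcal E\phi(p)$ and $\partial\mathcal E\phi(p)\subseteq\partial\mathcal E\phi'(p)$.*

*Proof.* Every $\xi\in\partial\mathcal E\phi(p)$ lies in $\partial\phi(\hat p)$ and is a subgradient of the norm at $p-\hat p$. By convexity and the hypothesis, $\xi\in\partial\phi'(\hat p)$. Adding the two subgradient inequalities gives $\mathcal E\phi'(y)\ge\mathcal E\phi(p)+\langle\xi,y-p\rangle$. The choice $y'=\hat p$ shows that equality holds at $y=p$. $\square$

Fix a budget of $K$ calls and a number $r\in[1,N]$. Set
$$n=s+3K,\quad m=s+6K,\quad Ax=(x,0),\quad \zeta=2N+n,\quad X=[-2\zeta,2\zeta]^n,\quad x^0=(r\mathbf 1,\zeta\mathbf 1).$$
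Write the points of $\mathbb R^m$ as $(u,\zeta\mathbf 1+z,w)$, with $u\in\mathbb R^s$ and $z,w\in\mathbb R^{3K}$. The range of $A$ is $\{w=0\}$.

At call $k$ we choose a unit vector $e_k\in\mathbb R^{3K}$. It is orthogonal to $e_1,\dots,e_{k-1}$ and to the $z$- and $w$-parts of the current query and of the points $\hat p^1,\dots,\hat p^{k-1}$ defined below. Put $z_k=\langle z,e_k\rangle$, $w_k=\langle w,e_k\rangle$ and
$$\Omega_k=\{u\in[0,r]^s,\ \|(z,w)\|\le N/2,\ z_{k'}\ge0,\ w_{k'}\ge0\text{ for }k'\le k\}.$$

We answer the call for a function $\mathcal E\phi_k$, where $\phi_k$ has domain $\Omega_k$ and is invariant under the reflection exchanging $z_k$ and $w_k$. This reflection fixes the query and hence the returned point $p^k$. By convexity it also fixes some point $\hat p^k$ attaining $\mathcal E\phi_k(p^k)$. Therefore
$$z_k=w_k\ge0\quad\text{and}\quad z_{k'}=w_{k'}=0\ \ (k'>k)\qquad\text{at }\hat p^k.\tag{4.1}$$
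In particular, $\hat p^k\in\Omega_K$.

**Lemma 4.2.** *Let $\phi$ have domain $\Omega_K$, with $\phi(Ax^0)\le0$ and $\phi\ge-\Delta$, where $r\sqrt s+s+\Delta\le N/2$. Then $f=\mathcal E\phi$ gives an instance in $\mathcal P(s,N,\kappa)$, and the last $3K$ coordinates of every target are nonzero.*

*Proof.* We have $F(x^0)\le n$ and $f\ge-\Delta+\operatorname{dist}(\cdot,\Omega_K)$. Thus $F(x)\le F(x^0)$ implies
$$\operatorname{dist}(Ax,\Omega_K)\le\Delta+\#\{i:|x_i|<\nu\}\le N/2+n.$$
The last $3K$ coordinates of $x$ are then at least $N>\nu$, so the count above is at most $s$. Hence $\|x-x^0\|\le\Delta+s+r\sqrt s+N/2\le N$. Finally, $I=[s]$. $\square$

We first recover the convex bound of [4, 5] in the present model.

**Proposition 4.1.** *Every deterministic method needs at least $N/(4\varepsilon)-1$ calls to find an $\varepsilon$-solution on $\mathcal P(0,N,\kappa)$.*

*Proof.* Suppose that the method makes $K-1$ calls and outputs $x$. Append a $K$th call at $Ax$. With $\gamma=1/(2\sqrt K)$, let the $k$th piece be
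$$-2\gamma\sum_{k'<k}w_{k'}-\gamma(z_k+w_k),$$
and let $\phi_k$ be the maximum of the first $k$ pieces.

By (4.1), all later pieces agree with the $k$th at $\hat p^k$. Lemmas 4.1 and 4.2, with $\Delta=N/2$, show that $f=\mathcal E\phi_K$ is an admissible loss consistent with the answers. The last piece vanishes at $Ax$, so $f(Ax)\ge0$. At $z=\frac N{2\sqrt K}\sum_ke_k$, $w=0$, the loss is $-N/(4K)$. Every target has full support and so minimizes the loss over $X$. Hence $\varepsilon\ge N/(4K)$. $\square$

### 4.2 The price of a deletion

In the hard instance, deleting a coordinate of $u$ saves $1$ in the penalty and normally costs $4$ in the loss. Coordinates in one current block cost much less, and a support cannot be final while such a cheap deletion remains. We divide the calls into stages and choose the next block only at the end of a stage. Passing through a block raises the loss enough to make older information useless.

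Assume $N\ge s^3$ and $s\ge2$, and put
$$q=\lceil2\log_2N\rceil,\qquad b=\lceil(1000q/\kappa)^2\rceil,\qquad H=4q,\qquad c=6H/b<1 .$$
Through the proof of Theorem 4.1 we also assume $s\ge100b^2$. Put
$$M=\Big\lfloor\frac{qs}{50b}\Big\rfloor,\quad T=\Big\lfloor\frac N{50H}\Big\rfloor,\quad t_*=\Big\lfloor\frac M{2b}\Big\rfloor-1,\quad Q=\Big\lfloor\frac{MT}{qb}\Big\rfloor,\quad K=t_*Q,\quad r=\frac N{4\sqrt s}.$$
There are $t_*$ stages of $Q$ calls each. We have $2qb\le M\le s/100$. The estimates $M\ge qs/(100b)$, $T\ge N/(100H)$, $t_*\ge M/(4b)$ and $Q\ge MT/(2qb)$, together with $K\le M^2T$, give
$$K\ge10^{-8}s^2N/b^4,\qquad 2K+1<2^q.\tag{4.2}$$

The blocks $B_1,\dots,B_{t_*+1}$ will be disjoint $b$-element subsets of $[s]$. Write $B_{\le j}=B_1\cup\dots\cup B_j$, so that $|B_{\le j}|\le M/2$. Let $\mathcal Y$ be the family of subsets of $[s]$ with at most $4M$ elements.

For $Y\in\mathcal Y$, let $J_t(Y)$ be the largest $j\le t$ with $|Y\cap B_j|>q$, or $1$ if there is none. Define
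$$P_j(Y)=3H(j-1)+\min\{c|Y\cap B_j|,3H\}+4|Y\setminus B_{\le j}|,\qquad a_t(Y)=\min_{J_t(Y)\le j\le t}P_j(Y).$$
The number $a_t(Y)$ is the price of deleting $Y$ in stage $t$. It depends only on $B_1,\dots,B_t$. Write $J=J_{t_*+1}$ and $a=a_{t_*+1}$.

**Lemma 4.3.**

1. *The function $a_t$ is nondecreasing under inclusion, $a_t(\varnothing)=0$, and $0\le a_t\le17M$. Adding a new index outside $B_{\le t}$ raises $a_t$ by exactly $4$.*
2. *If $j>J(Y)$, then $P_j(Y)\ge P_{j-1}(Y)-H$. If $j>J(Y)+1$, then $P_j(Y)\ge P_{j-1}(Y)+2H$.*
3. *If $|Y\cap B_{j-1}|\ge b/2$, then $P_j(Y)\le P_{j-1}(Y)$.*
4. *For $t\ge J(Y)$, the price $a_t(Y)$ is nonincreasing in $t$, and $a(Y)\le a_t(Y)\le a(Y)+H$.*

*Proof.* Both $P_j$ and $J_t$ are nondecreasing under inclusion, and $P_j\le3Hj+16M\le17M$. An index outside $B_{\le t}$ adds $4$ to each $P_j$ with $j\le t$ and leaves $J_t$ unchanged. This gives part 1. Parts 2 and 3 follow from
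$$P_j(Y)-P_{j-1}(Y)=3H-\min\{c|Y\cap B_{j-1}|,3H\}+\min\{c|Y\cap B_j|,3H\}-4|Y\cap B_j|.$$
In particular, if both intersections have size at most $q$, the difference is at least $3H-cq-(4-c)q=2H$. For $t\ge J(Y)$ we have $J_t(Y)=J(Y)$, so part 4 follows from part 2. $\square$

### 4.3 The resisting oracle

Choose $B_1$ arbitrarily. Let $t(k)$ be the stage of call $k$, and put $t(K+1)=t_*+1$. During stage $t$, the blocks $B_1,\dots,B_t$ have been chosen. Each call will *expose* some sets in $\mathcal Y$, by the rule (4.4) below. In the following definitions, $t=t(k)$.

**Levels.** A price may fall when a new block is chosen, but earlier answers limit how far the loss can follow it. For $k\le K+1$, define recursively
$$\ell_k(Y)=\min\Big\{\ell:\ \ell\ge a_t(Y)+\frac HT\,|\mathcal N_k(Y,\ell)|\Big\},\tag{4.3}$$
where $\mathcal N_k(Y,\ell)$ is the set of calls $k'<k$ that exposed some $Y'\subseteq Y$ with $\ell_{k'}(Y')>\ell$. The minimum exists because $|\mathcal N_k(Y,\ell)|$ is nonincreasing and right-continuous in $\ell$.

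**Pieces.** Put $\Lambda_0=40M/r$ and $\Lambda_1=13M\Lambda_0$. With $j=J_t(Y)$, and with a block not yet chosen read as empty, let
$$\sigma_t(Y)=\Lambda_1\mathbf 1_Y+\frac{6c}\kappa\,\mathbf 1_{Y\cap(B_j\cup B_{j+1})}.$$
Put $\gamma=1/(8\sqrt T)$. Let $\gamma_k(Y)=\gamma$ if fewer than $T$ calls before $k$ exposed $Y$, and let $\gamma_k(Y)=1/(8\sqrt K)$ otherwise. Define
$$\psi_{k,Y}=\ell_k(Y)-\langle\sigma_t(Y),u\rangle-2\sum_{k'<k:\ k'\text{ exposed }Y}\gamma_{k'}(Y)\,w_{k'}.$$
We use three kinds of pieces:

- the *size piece* $20\big(\sum_i(1-u_i/r)_+-M\big)$;
- the *floor pieces* $a_t(Y)-2H-\Lambda_0u(Y)$, for $Y\in\mathcal Y$;
- the *main pieces* $\psi_{k,Y}-\gamma_k(Y)(z_k+w_k)$, for $Y\in\mathcal Y$.

The two terms of $\sigma_t(Y)$ have norms at most $1040M^{5/2}/r\le1/4$ and $6c\sqrt{2b}/\kappa\le1/4$. The $(z,w)$-gradient of a main piece, or of $\psi_{k,Y}$, has squared norm at most $4(1/64+1/64)$. Also $20\sqrt s/r\le1/2$. Thus all these functions are $(3/4)$-Lipschitz.

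**Answers.** Let $\phi_k$ be the maximum, on $\Omega_k$, of the size piece, the pieces kept from earlier calls, and all current floor and main pieces. It has the symmetry required in Section 4.1. Answer the call and obtain $\hat p^k$, with $u$-part $\hat u$.

Let $U_k=\{i:\hat u_i<r/2\}$ if this set has at most $4M$ elements, and let $U_k=\varnothing$ otherwise. Call $k$ *exposes* $Y$ if $Y\subseteq U_k$ and
$$a_t(Y)+H-\Lambda_1\hat u(Y)\ \ge\ \max_{Y'\in\mathcal Y}\{a_t(Y')-2H-\Lambda_0\hat u(Y')\}.\tag{4.4}$$
Keep the current main pieces of the exposed sets and the current floor pieces of all subsets of $U_k$. Discard the other current floor and main pieces. Let $W_k\subseteq U_k$ be the union of the exposed sets.

**Blocks.** For calls $k,k'$ of stage $t$, call $k'$ a *neighbor* of $k$ if
$$|W_{k'}\setminus(W_k\cup B_{\le t})|\le6q.$$
Let $V_k$ consist of the indices outside $W_k\cup B_{\le t}$ that lie in $W_{k'}$ for more than $6T/b$ neighbors $k'$ of $k$. Counting incidences gives $|V_k|\le qbQ/T\le M$.

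At the end of stage $t$, choose $B_{t+1}\subseteq[s]\setminus B_{\le t}$ so that it meets every $U_k$ and $V_k$ defined so far in at most $q$ indices. After the last stage, the method announces a support. Let $Z\subseteq[s]$ be the set of indices it omits from $[s]$. If $Z\in\mathcal Y$, require also that $|B_{t_*+1}\cap Z|\le q$.

Such blocks exist. At least $s/2$ indices are available, so a uniformly random block meets a fixed set of size at most $4M$ in more than $q$ indices with probability at most
$$\binom bq\Big(\frac{8M}s\Big)^q\le\Big(\frac{8ebM}{qs}\Big)^q<2^{-q}.$$
There are at most $2K+1$ sets to consider, and (4.2) applies. By this choice,
$$Y\subseteq U_k\quad\Longrightarrow\quad J(Y)\le t(k).\tag{4.5}$$

### 4.4 Complexity analysis

**Lemma 4.4.** *Each $\ell_k$ is nondecreasing under inclusion, $\ell_k(\varnothing)=0$, and $0\le\ell_k\le17M$. If $J(Y)\le t(k)$, then $\ell_k(Y)\le a(Y)+H$, and $\ell_{k'}(Y)$ is nonincreasing in $k'\ge k$.*

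*Proof.* Monotonicity follows from (4.3), since $a_t$ and $\mathcal N_k$ are monotone in $Y$.

The upper bounds follow by induction on $k$, because $\mathcal N_k$ is empty at the claimed bound. For the last bound, a set $Y'\subseteq Y$ exposed earlier has level at most $a(Y')+H\le a(Y)+H$, by (4.5) and induction. Also $a_{t(k)}(Y)\le a(Y)+H$ by Lemma 4.3.

Monotonicity gives $\mathcal N_{k+1}(Y,\ell_k(Y))=\mathcal N_k(Y,\ell_k(Y))$. If $J(Y)\le t(k)$, the price of $Y$ does not increase, so $\ell_k(Y)$ remains admissible in (4.3) at $k+1$. $\square$

The next lemma says that the sets exposed by one call are nearly equal outside the known blocks, whatever the proximal parameter.

**Lemma 4.5.** *If call $k$ of stage $t$ exposes $Y$, then $|W_k\setminus(Y\cup B_{\le t})|\le4q$.*

*Proof.* Taking $Y'=Y$ in (4.4) gives $12M\Lambda_0\hat u(Y)\le3H$. This holds for every exposed set, so $\Lambda_0\hat u_i\le H/(4M)$ on $W_k$. Hence $\Lambda_0\hat u(W_k)\le H$. Taking $Y'=W_k$ now gives $a_t(W_k)\le a_t(Y)+4H$. Apply part 1 of Lemma 4.3. $\square$

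Let $\phi_\circ$ be the maximum, on $\Omega_K$, of the size piece, all kept pieces, and all floor pieces for $t=t_*+1$.

**Lemma 4.6.** *Let $\phi$ be $\phi_\circ$, or its maximum with one further piece that is at most $\psi_{K+1,Z}$ on $\Omega_K$, where $Z\in\mathcal Y$. Then $f=\mathcal E\phi$ is consistent with all $K$ answers, and Lemma 4.2 applies to $\phi$.*

*Proof.* Fix $k$. By Lemma 4.1, consistency follows from two facts about values at $\hat p^k$: the pieces discarded at call $k$ are strictly below $\phi_k$, and the pieces introduced later are at most $\phi_k$. We treat $\psi_{K+1,Z}$ as a later main piece.

If more than $4M$ entries of $\hat u$ are below $r/2$, the size piece exceeds $20M$. All floor and main pieces are at most $17M$, so both facts hold.

Otherwise, consider the pieces belonging to a set $Y$.

- Suppose $Y\not\subseteq U_k$. Every such piece is at most $17M-20M<-2H$. The value $-2H$ is that of the floor piece of $\varnothing$.
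- Suppose $Y\subseteq U_k$. Later floor pieces are at most the current one, by (4.5) and Lemma 4.3.
- Suppose $Y\subseteq U_k$ is not exposed. By Lemma 4.4, its current and later main pieces are at most the left side of (4.4). This is strictly below a current floor piece.
- Suppose $Y$ is exposed. After call $k$, its level does not increase and $\sigma_t(Y)$ does not decrease. By (4.1), $2\gamma_k(Y)w_k=\gamma_k(Y)(z_k+w_k)$, and the later coordinates vanish. So later main pieces are at most the current one.

Finally, $\phi\ge-2H$ and $r\sqrt s+s+2H\le N/2$. At $Ax^0$, the size piece and the pieces of nonempty sets are negative, and those of $\varnothing$ are nonpositive. $\square$

We now find a coordinate outside $Z$ that the answers still allow to be small.

**Lemma 4.7.** *Suppose $|Z|<M$, and put $\ell=\ell_{K+1}(Z)$. There are $i\in[s]\setminus Z$ and $\tilde y\in\Omega_K$ with $\phi_\circ(\tilde y)<\ell$, at which $w=0$, $u_i=\nu/2$, and $u$ vanishes on $Z$.*

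*Proof.* Call a pair $(k,Y)$ *high* if call $k$ exposed $Y$ and $\ell_k(Y)>\ell$. Put $\mathcal K_0=\mathcal N_{K+1}(Z,\ell)$. By (4.3),
$$\ell\ge a(Z)+\frac HT|\mathcal K_0|.\tag{4.6}$$
If $\mathcal K_0$ is nonempty, Lemma 4.4 gives $\ell<a(Z)+H$. Hence $|\mathcal K_0|<T$.

*Step 1: the block.* We have $J(Z)\le t_*$. Let $j$ be the largest minimizer in the definition of $a(Z)$. Then $|Z\cap B_j|<b/2$. For $j\le t_*$ this follows from part 3 of Lemma 4.3, and for $j=t_*+1$ from the choice of the last block.

For every $i\in B_j\setminus Z$ we have $J(Z+i)\le j$, and
$$a_t(Z+i)\le P_j(Z+i)\le a(Z)+c\qquad(t\ge j).\tag{4.7}$$

*Step 2: high pairs.* Let $(k,Y)$ be high, with $Y\subseteq Z+i$ and $i\in B_j\setminus Z$. Lemma 4.4 and (4.6) give $a(Y)>a(Z)-H$. On the other hand,
$$a(Y)\le P_j(Y)\le a(Z)+c-4|Z\setminus(Y\cup B_{\le j})|.$$
Since $c<1$, it follows that
$$|Z\setminus(Y\cup B_{\le j})|\le q.\tag{4.8}$$
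If $J(Y)\le j-2$, part 2 of Lemma 4.3 would give $a(Y)\le P_{j-1}(Y)\le a(Z)+c-2H$, a contradiction. Together with (4.5), this shows
$$J(Y)\in\{j-1,j\},\qquad t(k)\ge j-1.\tag{4.9}$$

*Step 3: the coordinate.* For $i\in B_j\setminus Z$, let $\mathcal K_i$ be the set of calls $k$ with $t(k)<j$ that have a high pair $(k,Y)$ with $i\in Y\subseteq Z+i$. By (4.9), all these calls belong to stage $j-1$. We claim that
$$|\mathcal K_i|\le6T/b=cT/H\quad\text{for some }i\in B_j\setminus Z.\tag{4.10}$$

This is clear if all $\mathcal K_i$ are empty. Otherwise, fix a call $k$ in their union, with high pair $(k,Y)$. Let $k'$ be any call in the union, with high pair $(k',Y')$. The set $W_{k'}\setminus(W_k\cup B_{\le j-1})$ is covered by
$$W_{k'}\setminus(Y'\cup B_{\le j-1}),\qquad Y'\cap B_j,\qquad Z\setminus(Y\cup B_{\le j}).$$
These sets have sizes at most $4q$, $q$ and $q$, by Lemma 4.5, the choice of $B_j$, and (4.8). So $k'$ is a neighbor of $k$.

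Since $b/2>2q$, there is an index $i\in B_j\setminus(Z\cup U_k\cup V_k)$. Every $k'\in\mathcal K_i$ has $i\in W_{k'}$, so the definition of $V_k$ gives (4.10). Fix this $i$.

*Step 4: later calls.* We show by induction on $k$ that
$$\ell_k(Z+i)\le\ell+2c\qquad\text{whenever }t(k)\ge j.\tag{4.11}$$
By induction and monotonicity, earlier calls in stages $j,j+1,\dots$ do not belong to $\mathcal N_k(Z+i,\ell+2c)$. This set is therefore contained in $\mathcal K_0\cup\mathcal K_i$. By (4.6), (4.7) and (4.10), the number $\ell+2c$ is admissible in (4.3).

*Step 5: the point.* Define $\tilde y$ by $w=0$, $u=0$ on $Z$, $u_i=\nu/2$, $u=r$ elsewhere, and
$$z=\frac1{\sqrt K}\sum_{k=1}^Ke_k+\frac{2H}\gamma\sum_{k\in\mathcal K_0\cup\mathcal K_i}e_k .$$
Then $\|z\|\le1+16\sqrt2\,HT\le N/2$, so $\tilde y\in\Omega_K$.

At $\tilde y$, the size piece and all pieces of sets $Y\not\subseteq Z+i$ are negative, while $\ell\ge0$. A floor piece of $\phi_\circ$ with $Y\subseteq Z+i$ is at most $a(Y)-H\le a(Z)+c-H<\ell$. It remains to check the kept main pieces $(k,Y)$ with $Y\subseteq Z+i$.

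- If the pair is not high, the piece is below $\ell$ because $z_k>0$.
- Suppose the pair is high, and either $Y\subseteq Z$ or $t(k)<j$. By Lemma 4.4, every earlier exposure of $Y$ is also high. These calls and $k$ all lie in $\mathcal K_0$, or all lie in $\mathcal K_i$. Both sets have fewer than $T$ elements, so $\gamma_k(Y)=\gamma$. The piece is at most $a(Y)+H-2H<\ell$.
- Suppose the pair is high, $i\in Y$ and $t(k)\ge j$. By (4.9), the $i$th entry of $\sigma_{t(k)}(Y)$ is at least $6c/\kappa$. By (4.11), the piece is at most $\ell+2c-3c<\ell$. $\square$

**Theorem 4.1.** *Let $0<\kappa<1$, $N\ge s^3$ and $s\ge100b^2$, where $b=\big\lceil(1000\lceil2\log_2N\rceil/\kappa)^2\big\rceil$. No deterministic method that makes at most $10^{-8}s^2N/b^4$ calls outputs the support of a target on every instance in $\mathcal P(s,N,\kappa)$.*

*Proof.* By (4.2), we may assume that the method makes exactly $K$ calls. Run it against the resisting oracle. We choose $\phi$ as in Lemma 4.6, so the method gives the same output on the loss $f=\mathcal E\phi$.

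Suppose that the output is the support of a target $x^*$. By Lemma 4.2, the zero set of $x^*$ is exactly $Z$. Since $F(x^*)=f(Ax^*)+n-|Z|$ and $F(x^0)\le n$, we must have $f(Ax^*)\le|Z|$.

If $|Z|\ge2M$, take $\phi=\phi_\circ$. The size piece gives $f(Ax^*)\ge20(|Z|-M)>|Z|$, a contradiction.

If $M\le|Z|<2M$, take $\phi=\phi_\circ$ again. The last floor piece of $Z$ gives
$$f(Ax^*)\ge a(Z)-2H\ge4(|Z|-M/2)-2H>|Z|,$$
also a contradiction.

If $|Z|<M$, take $i$, $\ell$ and $\tilde y$ from Lemma 4.7. Choose $\eta\in(0,1/4)$ with $\phi_\circ(\tilde y)\le\ell-\eta$, and add the piece
$$\psi_{K+1,Z}-\eta+\eta|u_i|/r.$$
It is convex and 1-Lipschitz, and it is at most $\psi_{K+1,Z}$ on $\Omega_K$. Where $w=0$ and $u$ vanishes on $Z$, it equals $\ell-\eta+\eta|u_i|/r$. Since $|x_i^*|\ge\nu$,
$$f(Ax^*)\ge\ell-\eta+\frac{\eta\nu}r>\ell-\eta+\frac{\eta\nu}{2r}=f(\tilde y).$$
But $\tilde y=A\tilde x$ for a point $\tilde x\in X$ that vanishes on $Z$. This contradicts Lemma 2.1. $\square$

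We return to the original scale.

**Corollary 4.1.** *Let $s\ge2$, $N\ge s^3$, $0<\kappa<1$ and $0<\varepsilon\le\lambda$. Let $\mathcal C$ be the least worst-case number of calls with which a deterministic method finds an $\varepsilon$-solution on $\mathcal P(s,N,\kappa)$. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\left(\frac{\kappa^8}{\log^8N}\,\frac{s^2GD}\lambda+\frac{GD}\varepsilon\right)\ \le\ \mathcal C\ \le\ c_2\left(\frac1{1-\kappa}\,\frac{s^2GD}\lambda+\frac{GD}\varepsilon\right).$$

*Proof.* The upper bound is Theorem 3.1. Proposition 4.1 gives $\mathcal C\ge GD/(8\varepsilon)\ge N/8$.

The branch of an $\varepsilon$-solution determines the support of a target. So if $s\ge100b^2$, Theorem 4.1 gives $\mathcal C\ge10^{-8}s^2N/b^4$. If $s<100b^2$, the same inequality follows from $\mathcal C\ge N/8$. Finally, $b=O(\kappa^{-2}\log^2N)$. $\square$

**Remark 4.1.** A point at $\ell_\infty$-distance less than $\nu/2$ from a target reveals its support by thresholding. Hence Theorem 4.1 also bounds the number of calls needed to come that close to any target. It applies to every deterministic variant of RA-pADMM, including variants with adaptive penalty parameters or exact linear solves with $A$.

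## 5 Conclusion

The guarantee of [2] can be made to hold from the first iteration, by a different method, at an additional cost of $O(s^2GD/\lambda)$ calls for fixed $\kappa$. For deterministic methods in unrestricted dimension and $GD/\lambda\ge s^3$, this cost is necessary up to a polylogarithmic factor.

The lower bound concerns reaching the branch of an exact lifted stationary point. It does not bound the time needed only to make a KKT residual small, and its hard losses are not separable. The complexity for randomized methods, the range $GD/\lambda<s^3$, and the sharp dependence on $\kappa$ and $\log N$ remain open.
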